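# Robust Subsampling without Robust Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that subsampling can turn a nonrobust estimator, known only through its values on subsamples, into a robust one with the optimal error rate. For iid data, we regress the subsample estimates on the indicators of the observations they contain, by least absolute deviations, and Winsorize the coefficients. Suppose that the influence function has $p\ge2$ moments and that the linearization remainder at sample size $m$ is of order $m^{-a}$, with $0<a\le1$. Suppose also that at most $k$ of the $n$ observations are replaced arbitrarily, where $k$ is known and $k/n$ is below a small constant. The error is then of order $n^{-1/2}+((k+1)/n)^\gamma$, with $\gamma=\min(a,1-1/p)$, and this rate is minimax over the class. If $\gamma>1/2$ and $k=o(n^{1-1/(2\gamma)})$, the new estimator is first-order equivalent to the original one computed on the uncontaminated data, and it gives asymptotically exact confidence intervals. Beyond this threshold, no interval of root-$n$ length is uniformly valid over the class. When $a=1$, functionals of subsampling distributions cannot improve on a worst-case bias of order $(k/n)^{2/3}$. For dependent data with a remainder bounded in $L^p$, a second estimator attains the contamination rate $(k/n)^\gamma$, up to a logarithm when $a=1-1/p$.

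**Keywords:** Subsampling, robustness, influence function, pseudo-values, contamination.

**JEL:** C12, C13, C15.

## 1 Introduction

The appeal of subsampling (Politis and Romano, 1994) is that it treats the estimator as a black box. The user recomputes a statistic on blocks of the data and needs almost no information about its structure. Robust inference has not had this convenience. Robust procedures are usually built model by model, by modifying an estimating function; see, e.g., Ronchetti and Trojani (2001) for GMM and Mancini, Ronchetti and Trojani (2005) for conditional location and scale models. General algorithms, such as that of Prasad et al. (2020), also need access to the individual scores.

Camponovo, Scaillet and Trojani (2012) bring the two subjects together. Following the bootstrap analysis of Singh (1998), they compute the breakdown point of subsampling quantiles and find that it can be low even for robust statistics. Their remedy, related to the robust bootstrap of Salibian-Barrera and Zamar (2002), starts from a robust M-estimator and subsamples its linearization. It needs a bounded estimating function, known together with its derivative. It controls whether confidence intervals stay bounded, which is weaker than controlling whether they still cover the parameter of the uncontaminated data.

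This leaves a basic question open. Given an arbitrary estimator, can subsampling alone deliver the inference that we would have obtained from it without the outliers, and for how many outliers? We answer this question for asymptotically linear estimators. Neither a robust starting statistic nor knowledge of the influence function is needed.

An example shows the difficulty and the way around it. Let $T$ be the plug-in variance, and let a fraction $\varepsilon=k/n$ of the data be outliers. Most blocks of size $m\approx1/(10\varepsilon)$ are clean, so the median of the block estimates does not break down. The outliers can nevertheless move it by a fixed fraction of the standard error of a block, which is of order $\sqrt\varepsilon$. Smaller blocks reduce this effect to $\varepsilon\sqrt m$ but expose a bias of order $1/m$. The best compromise is $\varepsilon^{2/3}$.

Now compare a block with its two halves. The variance of the block exceeds the average variance of the halves by $(\bar X'-\bar X'')^2/4$, where $\bar X'$ and $\bar X''$ are the means of the halves. This difference is of order $1/m$ rather than $1/\sqrt m$, because the contributions of individual observations cancel. Comparing overlapping subsamples therefore gives a much finer check on the data, and it suggests an error close to $\varepsilon$. For $n=10^6$ and $k=100$, the orders $\sqrt\varepsilon$, $\varepsilon^{2/3}$ and $\varepsilon$ are about $10$, $2$ and $0.1$ times $n^{-1/2}$. The subsampling distribution misses this gain because it forgets which observations produced which estimate.

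The closest earlier methods aggregate block estimates by a median or by another robust location estimator; see Bühlmann (2003), Nissim, Raskhodnikova and Smith (2007), and Smith (2011). Minsker and Strawn (2017) relate their accuracy for general estimators to Berry–Esseen bounds. For means, Minsker (2018) obtains contamination rates up to $\varepsilon^{2/3}$, and de Juan and Mazuelas (2025) prove that the median of means cannot do better on sub-exponential distributions. The trimmed mean does better (Lugosi and Mendelson, 2021), but it uses the fact that the summands are observed. We show that its rates extend to estimators whose influence values are not observed, at the cost of one additional term that cannot be removed.

The paper proceeds as follows. Section 2.1 proves a lower bound for all functionals of subsampling distributions. Section 2.2 recovers the influence values from overlapping subsamples by a linear program. Section 2.3 derives an error bound and asymptotically exact confidence intervals for iid data. Section 2.4 treats dependent data under a moment condition on the remainder. Section 2.5 shows that the rates and the number of tolerated outliers are optimal. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

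## 2 Subsampling Pseudo-Values and Robust Inference

Let $X=(X_1,\dots,X_n)$ be the uncontaminated sample, with values in any measurable space. A statistic $T$ is a sequence of real measurable functions $T_m$ of $m$ observations. For a set $S$ of indices, $T(X_S)$ is its value on the corresponding observations. If the algorithm that computes $T$ fails on some input, any real value may be assigned there.

**Definition 1** *A $k$-contamination of $X$ is any random vector $Z=(Z_1,\dots,Z_n)$, jointly distributed with $X$, such that $Z_i\ne X_i$ for at most $k$ indices.*

The positions and values of the outliers may depend on the whole sample. We observe only $Z$, and the upper bound $k$ is known.

Except in Section 2.4, the $X_i$ are iid with distribution $P$ and each $T_m$ is symmetric. For a parameter $\theta$ and a function $\psi$ with $E\psi(X_1)=0$ and $\sigma^2=E\psi(X_1)^2<\infty$, we define the remainder $R_m$ by

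$$T_m(X_1,\dots,X_m)=\theta+\frac1m\sum_{i=1}^m\psi(X_i)+R_m. \tag{1}$$

The statistic is asymptotically linear if $R_m=o_P(m^{-1/2})$. For smooth estimators, typically $R_m=O_P(1/m)$. We measure the tails of the influence function by

$$\omega(t)=\int_0^t\psi^\downarrow(s)\,ds,\qquad \psi^\downarrow(s)=\inf\{\lambda\ge0:P[|\psi|>\lambda]\le s\}.$$

The function $\omega$ is concave, and $E[|\psi|\,\mathbb I_A]\le\omega(P[A])$ for every event $A$. Moreover, $\omega(t)\le\|\psi\|_p\,t^{1-1/p}$, and $\omega(t)=o(\sqrt t)$ as $t\to0$.

### 2.1 A Limit on the Use of Subsampling Distributions

Under a contaminated distribution, the population version of the subsampling distribution at block size $m$ is the law of $T_m$. The next theorem shows that these laws, even taken together, do not determine $\theta$ accurately.

**Theorem 2** *Let $a>0$ and $\varepsilon\in(0,1)$. There are statistics $T^0,T^1$ and distributions $P^0,P^1,Q$ with the following properties.*

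1. *Under $P^j$, the statistic $T^j$ satisfies (1) with a parameter $\theta^j$, a standard normal $\psi(X_1)$, and $|R_m|\le m^{-a}$ for all $m$.*
2. *For every $m$, the law of $T^j_m$ under iid sampling from $(1-\varepsilon)P^j+\varepsilon Q$ is the same for $j=0$ and $j=1$.*
3. *$\theta^1-\theta^0=\varepsilon^{2a/(2a+1)}$.*

Any black-box procedure whose large sample limit is a functional of these laws has bias at least $\varepsilon^{2a/(2a+1)}/2$ in one of the two cases. This covers subsampling quantiles, robust averages of block estimates, and extrapolations across block sizes. For $a=1$ the bound is of order $\varepsilon^{2/3}$, which is $o(n^{-1/2})$ only when $\varepsilon n=o(n^{1/4})$.

### 2.2 Subsampling Pseudo-Values

Let $8\le m\le n/4$ and $K=\lceil n/m\rceil$. We write $P^*$ and $E^*$ for probability and expectation when $S$ is a uniformly chosen subset of $\{1,\dots,n\}$ of size $m$. For $\xi\in\mathbb R^n$, let $\xi(S)=m^{-1}\sum_{i\in S}\xi_i$ and $\bar\xi=n^{-1}\sum_i\xi_i$.

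**Definition 3** *Draw $S_1,\dots,S_N$ independently from $P^*$, and independently of $(X,Z)$. The subsampling pseudo-values are any solution*

$$\hat\xi\in\arg\min_{\xi\in\mathbb R^n}\ \sum_{s=1}^N\big|T(Z_{S_s})-\xi(S_s)\big|. \tag{2}$$

*Let $\tilde\xi$ be obtained by truncating the entries of $\hat\xi$ at its order statistics $\hat\xi_{(K+1)}$ and $\hat\xi_{(n-K)}$. Define*

$$\hat\theta_n=\frac1n\sum_{i=1}^n\tilde\xi_i,\qquad \hat\sigma_n^2=\frac1n\sum_{i=1}^n(\tilde\xi_i-\hat\theta_n)^2 .$$

*In the complete version, the sum in (2) runs once over all subsets of size $m$.*

Problem (2) is a linear program. It involves no scale estimate and no derivative of $T$.

The name refers to the jackknife pseudo-values of Tukey (1958), which Hinkley and Wang (1980) proposed to trim. Those are computed from samples of size $n$ and $n-1$, so two outliers can corrupt all of them. Regressing the output of an algorithm on inclusion indicators is the idea behind the datamodels of Ilyas et al. (2022). Our analysis of (2) follows the pattern of $\ell_1$ error correction (Candès and Tao, 2005). Here, however, some unknowns cannot be recovered at all, since every equation containing an outlier may be wrong.

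The main property of the pseudo-values does not involve a model for the data. Given $\xi\in\mathbb R^n$ and $\theta\in\mathbb R$, set

$$\Omega_j=\Big(\frac1n\max_{|A|\le K}\sum_{i\in A}|\xi_i-\theta|^j\Big)^{1/j},\qquad j=1,2.$$

**Theorem 4** *There are universal constants $\delta\in(0,1)$ and $C<\infty$ with the following property. Fix any data $Z$, and suppose that $\xi\in\mathbb R^n$ and $r\ge0$ satisfy*

$$P^*\big[\,|T(Z_S)-\xi(S)|>r\,\big]\le\delta. \tag{3}$$

*Then, for every $\theta\in\mathbb R$ and every solution of the complete version of (2),*

$$|\hat\theta_n-\bar\xi|\le Cr+9\Omega_1,\qquad n^{-1/2}\|\tilde\xi-\xi\|_2\le C\sqrt m\,r+6\Omega_2. \tag{4}$$

*With $N\ge Cn(\log n+x)$ random subsets and $x>0$, the same conclusion holds with probability at least $1-e^{-x}$.*

Thus the procedure recovers any additive approximation that is accurate on most subsamples, whatever $T$ does on the others. From now on, $\delta$ is the constant of Theorem 4, and $C$ is a universal constant that may change between statements. We have not optimized the constants. The value of $\delta$ in the proof is far too small to guide the choice of $m$ in practice.

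A first consequence concerns statistics that are already robust. Say that $T_m$ has breakdown point at least $b$ at $X$ if, for each $S$, the value $T(Z_S)$ stays bounded when fewer than $mb$ observations in $S$ are replaced.

**Corollary 5** *If $T_m$ has breakdown point at least $b$ at $X$, then the complete versions of $\hat\theta_n$ and $\hat\sigma_n$ are bounded over all $k$-contaminations with $k/n\le b-\sqrt{\log(1/\delta)/(2m)}$.*

The loss is of order $m^{-1/2}$, as in the quantile breakdown formula of Camponovo, Scaillet and Trojani (2012). For the interval (7) below, it does not depend on the confidence level.

### 2.3 Error Bounds and Confidence Intervals

We now drop any robustness requirement on $T$. A subsample without outliers satisfies (1), so (3) holds with $\xi_i=\theta+\psi(X_i)$ when $km/n$ is small and $r$ bounds most remainders.

**Theorem 6** *Let $x\ge1$, $m\ge8$, $m(k+x)\le\delta^2n/16$ and $N\ge Cn(\log n+x)$. Suppose that $P[|R_m|>r]\le\delta/4$. Then, for every $k$-contamination, with probability at least $1-4e^{-x}$,*

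$$|\hat\theta_n-\theta|\le\sigma\sqrt{2x/n}+C\big(r+\omega(1/m)\big). \tag{5}$$

Take $m$ of order $1/\varepsilon$, where $\varepsilon=(k+1)/n$. The first term in (5) is the Gaussian deviation bound for the clean full sample. The term $\omega(\varepsilon)$ is the bound that we would get by trimming the unobserved influence values. The only price of not knowing $\psi$ is the linearization remainder at sample size $1/\varepsilon$.

The theorem needs just one quantile of the remainder at one block size, so $T$ need not have any moments. In the setting of Theorem 2 with $a=1$, the contamination error in (5) is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ instead of $\varepsilon^{2/3}$. For a statistic with convergence rate $\tau_m$ and no linear expansion, we can take $\psi=0$ and obtain an error of order $1/\tau_m$.

For inference, we use the following assumptions as $n\to\infty$, where $k$, $m$ and $N$ may depend on $n$.

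(A1) $\sigma>0$, and $R_m=O_P(r_m)$ for a nonincreasing positive sequence $r_m$.

(A2) $8\le m\le n/4$, $km/n\le\delta/2$, and $N/(n\log n)\to\infty$.

(A3) $\sqrt n\,\big(r_m+\omega(1/m)\big)\to0$.

**Theorem 7** *Under (A1)–(A3), for every sequence of $k$-contaminations,*

$$\sqrt n\,\big(\hat\theta_n-T_n(X)\big)\to0\quad\text{and}\quad\hat\sigma_n\to\sigma\quad\text{in probability}. \tag{6}$$

*If $z_t$ denotes the standard normal $t$-quantile, the interval*

$$\hat\theta_n\pm z_{1-\alpha/2}\,\hat\sigma_n/\sqrt n \tag{7}$$

*covers $\theta$ with probability tending to $1-\alpha$. These limits are uniform over any set of distributions on which $R_m/r_m$ is uniformly tight, $\psi^2$ is uniformly integrable, $\sigma$ is bounded away from zero, and (A3) holds uniformly.*

The statistic $T_n(X)$ in (6) is the infeasible estimate from the sample before contamination. Robustness therefore costs no asymptotic efficiency, and the estimand is unchanged.

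With $m=\lfloor\delta n/(2k+2)\rfloor$, the theorem applies to every asymptotically linear estimator with $0<\sigma<\infty$ when $k$ is bounded. If $r_m=m^{-a}$, $\|\psi\|_p<\infty$ and $\gamma=\min(a,1-1/p)>1/2$, it applies whenever

$$k=o\big(n^{1-1/(2\gamma)}\big). \tag{8}$$

For $a=1$, this allows $o(n^{1/3})$ outliers when $\psi$ has four moments and $o(n^{1/2})$ outliers when $\psi$ is bounded.

### 2.4 Dependent Data

For time series, $T$ can only be expected to behave well on contiguous blocks. We then use the cancellation in the introductory example directly. In this section the data need not be independent and $T$ need not be symmetric.

Split $\{1,\dots,n\}$ into two intervals whose lengths differ by at most one, and continue until only singletons remain. Let $\mathcal I_j$ be the set of intervals obtained after $j\ge0$ splits that contain at least two points. For such an interval $I$, with halves $I'$ and $I''$, put

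$$D_I(Z)=|I|\,T(Z_I)-|I'|\,T(Z_{I'})-|I''|\,T(Z_{I''}).$$

Let $\sum'$ denote a sum from which the $k$ terms of largest absolute value are deleted. It equals zero if there are at most $k$ terms.

**Definition 8** *Let $\nu$ be a median of $T_1(Z_1),\dots,T_1(Z_n)$. The multilevel subsampling estimator is*

$$\check\theta_n=\nu+\frac1n{\sum_{t}}'\big(T_1(Z_t)-\nu\big)+\frac1n\sum_{j\ge0}{\sum_{I\in\mathcal I_j}}'D_I(Z).$$

It uses $2n-1$ evaluations of $T$, and it equals $T_n(Z)$ when $k=0$. Differences of this form go back to Quenouille (1949) and are used in multilevel simulation (Blanchet and Glynn, 2015). Estimating each link of a telescoping sum robustly is also the principle of Bartl and Mendelson (2025), in a different problem.

The counterpart of (1) is the following assumption, with $p\in[2,\infty)$ and $a\in(0,1]$.

(A4) There are random variables $\psi_t$ and a constant $M$ such that, for every interval $I$, we have $T(X_I)=\theta+|I|^{-1}\sum_{t\in I}\psi_t+R_I$, with $\|\psi_t\|_p\le M$ and $\|R_I\|_p\le M|I|^{-a}$.

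On very short blocks, $T$ can be set to a constant, which only changes $M$.

**Theorem 9** *Assume (A4), let $1\le k\le n/4$, and put $\gamma=\min(a,1-1/p)$. There is a random variable $W$, depending only on $X$, such that $|\check\theta_n-T_n(X)|\le W$ for all $k$-contaminations and*

$$\|W\|_p\le C_{a,p}\,M\,(k/n)^\gamma. \tag{9}$$

*When $a=1-1/p$, the right side of (9) is multiplied by $\log(n/k)$.*

No stationarity or mixing is needed for this result. Once the point estimate is repaired, classical subsampling supplies the critical values. Let $c_n(t)$ be the empirical $t$-quantile of $\sqrt\ell\,(T(Z_I)-\check\theta_n)$ over the $n-\ell+1$ intervals $I$ of length $\ell$.

**Corollary 10** *Let $(X_t)$ be stationary and strongly mixing, and let $\sqrt n(T_n(X)-\theta)$ converge in law to a continuous distribution. Suppose that the assumptions of Theorem 9 hold and that its bound is $o(n^{-1/2})$. If $\ell\to\infty$ and $k\ell/n\to0$, then, for every sequence of $k$-contaminations, the interval*

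$$\big[\check\theta_n-c_n(1-\alpha/2)/\sqrt n,\ \check\theta_n-c_n(\alpha/2)/\sqrt n\big]$$

*covers $\theta$ with probability tending to $1-\alpha$.*

### 2.5 Optimality

Fix $p\in[2,\infty]$, $q\in[1,\infty)$ and $a\in(0,1]$, and let $\gamma=\min(a,1-1/p)$. For a statistic $T$, let $\mathcal P(T)$ be the set of distributions for which (1) holds with $\sigma\ge1/4$, $\|\psi\|_p\le1$, and $\|R_m\|_q\le m^{-a}$ for all $m$. The next result applies to all procedures, including those that know the formula for $T$.

**Theorem 11** *There are a statistic $T$, a distribution $P_0\in\mathcal P(T)$ and a constant $c=c(p,q,a)>0$ such that the following holds for all $n$ and $0\le k\le n$. Put $\Delta_n=c\,\big(n^{-1/2}+((k+1)/n)^\gamma\big)$.*

1. *For every estimator, there are $P\in\mathcal P(T)$ and a $k$-contamination under which its error is at least $\Delta_n/2$ with probability at least $3/8$.*
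2. *Suppose that an interval has coverage at least $1-\alpha$ for all $P\in\mathcal P(T)$ and all $k$-contaminations. Then, on uncontaminated data from $P_0$, its length is at least $\Delta_n$ with probability at least $3/4-2\alpha$.*

Theorem 6, with $r=4m^{-a}/\delta$, attains the rate $\Delta_n$ on $\mathcal P(T)$ for every $T$, provided that $(k+1)/n$ is small. When $q=p<\infty$ and $a\ne1-1/p$, so does the estimator of Theorem 9.

For $\gamma>1/2$, the threshold (8) is also sharp. Below it, the interval (7) is uniformly valid on $\mathcal P(T)$. If $k/n^{1-1/(2\gamma)}\to\infty$, then $\sqrt n\,\Delta_n\to\infty$, and uniformly valid intervals with $\alpha<3/8$ cannot have root-$n$ length.

## 3 Examples

### 3.1 Linear Regression

Let $Y_i=W_i'\beta+U_i$, with $E[W_iU_i]=0$ and $\Sigma=E[W_iW_i']$ nonsingular. The errors may be skewed and heteroskedastic. Let $T$ be a coordinate of the OLS estimator, so that $\psi$ is the same coordinate of $\Sigma^{-1}W_iU_i$. Assume $\sigma>0$.

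The remainder is a coordinate of $(\hat\Sigma_m^{-1}-\Sigma^{-1})\,m^{-1}\sum_iW_iU_i$, where $\hat\Sigma_m$ is the sample version of $\Sigma$. It is $O_P(1/m)$ if $E|W_i|^4$ and $E|W_iU_i|^2$ are finite. If $W_i$ and $U_i$ are sub-Gaussian, then $\omega(t)=O(t\log(1/t))$. Theorem 7 then reproduces heteroskedasticity-consistent OLS inference under $o(\sqrt n/\log n)$ arbitrary outliers, including leverage points.

The same calculation applies to the just-identified instrumental variables estimator with strong instruments, although that estimator generally has no finite mean.

### 3.2 Squared Mean and Parameter on the Boundary

The two simulation designs of Camponovo, Scaillet and Trojani (2012), in which the bootstrap fails, concern $T_n^2$ and $\max(0,T_n)$ for an asymptotically linear $T_n$. We apply Theorem 7 to the inner statistic.

By (6), $\max(0,\hat\theta_n)-\max(0,T_n(X))=o_P(n^{-1/2})$. When $\theta=0$, we also have $\hat\theta_n^2-T_n(X)^2=o_P(1/n)$. Both nonnormal limit laws are therefore preserved under contamination. The image of (7) under either transformation has asymptotic coverage at least $1-\alpha$.

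### 3.3 Autoregression

Let $X_t=(Y_t,Y_{t-1})$ for a stationary series $Y_t$, so that one additive outlier affects two observations. Let $T$ be the least squares autoregressive coefficient, truncated to $[-1,1]$, with limit in $(-1,1)$.

This statistic is a bounded function of the block mean $\bar f_I$ of $(Y_tY_{t-1},Y_{t-1}^2)$, and the function is twice continuously differentiable near $\mu=E\bar f_I$. Hence $|R_I|$ is at most a constant times $|\bar f_I-\mu|^2$. Assumption (A4) holds with $a=1$ as soon as $\|\bar f_I-\mu\|_{2p}=O(|I|^{-1/2})$.

For a stationary Gaussian AR(1) process this is true for every $p$. Corollary 10 then allows $O(n^{1/2-\zeta})$ outliers for any $\zeta>0$, whether isolated or in patches.

## 4 Concluding Remarks

The values of an estimator on overlapping subsamples contain enough information to make it robust at the minimax rate, and its subsampling distributions in general do not. For asymptotically linear estimators, the number of outliers that can be absorbed at no first-order cost is governed by the tails of the influence function and by the linearization remainder at sample size $n/k$.

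Our procedures need an upper bound on the number of outliers, and we have not studied their performance by simulation. For statistics that are neither asymptotically linear nor known functions of such statistics, we obtain error bounds but not first-order equivalence.

## Appendix: Proofs

We use the following standard inequalities.

- *Khintchine's inequality* (Szarek, 1976). For independent random signs $\chi_l$ and a real vector $d$, $E|\sum_l\chi_ld_l|\ge\|d\|_2/\sqrt2$.
- *Hoeffding's inequalities* (Hoeffding, 1963). A U-statistic of order $m$ with kernel in $[0,1]$ exceeds its mean by $s$ with probability at most $\exp(-2\lfloor n/m\rfloor s^2)$. For a fixed set $A$, $P^*[|S\cap A|/m\ge|A|/n+s]\le\exp(-2ms^2)$.
- *Bernstein's inequality.* A sum of independent centered terms bounded by $B$, with total variance at most $V$, exceeds $\sqrt{2Vx}+Bx/3$ in absolute value with probability at most $2e^{-x}$. The expected maximum of the absolute values of $n$ such sums is at most $\sqrt{2V\log2n}+B\log(2n)/3$.
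- *Bousquet's inequality.* Let $\Gamma$ be the supremum of absolute averages of $N$ iid terms, over a separable class of centered functions bounded by $B$ with variances at most $V$. Then $\Gamma\le2E\Gamma+\sqrt{2Vx/N}+4Bx/(3N)$ with probability at least $1-e^{-x}$.

For the last two, and for the symmetrization and contraction inequalities, see Boucheron, Lugosi and Massart (2013).

**Proof of Theorem 2.** Put $\Delta=\varepsilon^{2a/(2a+1)}$ and $m_0=\Delta^{-1/a}$, so that $\Delta=\varepsilon\sqrt{m_0}$. Observations are pairs $(U,V)\in\mathbb R\times[0,1)$. Under $P^j$, let $U\sim N(j\Delta,1)$ and $V=0$. Under $Q$, let $U=0$ and let $V$ be uniform. When all $V_i$ vanish, define
$$T^j_m=\bar U_m-j\Delta\,\mathbb I\{m\le m_0\}.$$
Statements 1 and 3 hold with $\theta^j=j\Delta$.

Let $\Phi_{j,m}$ be the law of $T_m^j$ under $P^j$. The total variation distance between $\Phi_{0,m}$ and $\Phi_{1,m}$ is zero for $m\le m_0$. For $m>m_0$ it is at most $\Delta\sqrt m\le\varepsilon m$.

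With $\pi_m=(1-\varepsilon)^m$, the measure $\pi_m\max(\Phi_{0,m},\Phi_{1,m})$ thus has mass at most $(1-\varepsilon)^m(1+\varepsilon m)\le1$. Complete it to a probability measure $H_m$. Then $G_{j,m}=(H_m-\pi_m\Phi_{j,m})/(1-\pi_m)$ is a probability measure.

Under contamination, the conditional distribution function $F_m$ of $\max_iV_i$, given that this maximum is positive, is continuous. On that event define $T^j_m=G_{j,m}^{-1}(F_m(\max_iV_i))$. The contaminated law of $T_m^j$ is then $\pi_m\Phi_{j,m}+(1-\pi_m)G_{j,m}=H_m$ for both $j$. ■

For Theorem 4, we use the following norm on $\mathbb R^n$:

$$\|h\|=\min\Big\{|c|+\frac{\|u\|_2}{\sqrt{nm}}+\frac{\|v\|_1}{n}\ :\ h=c\mathbf 1+u+v,\ \sum_iu_i=0\Big\}. \tag{10}$$

The first part of the next lemma is an analogue, for sampling without replacement, of inequalities of Johnson and Schechtman (1989).

**Lemma 12** *Let $m\le n/4$.*

1. *For all $h$, $E^*|h(S)|\le\|h\|\le70\,E^*|h(S)|$.*
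2. *Let $\eta\in(0,1]$ and let $G$ be a set of indices with $m|G|/n\le\eta^2$. Let $\mathcal F$ be a family of subsets with $P^*[\mathcal F]\le\eta^2$ and $P^*[\mathcal F\mid j\in S]\le\eta$ for all $j\notin G$. If $h$ vanishes on $G$, then $E^*[|h(S)|\mathbb I_{\mathcal F}]\le2\eta\|h\|$.*

**Proof of Lemma 12.** If $\sum_iu_i=0$, then $E^*u(S)^2\le\|u\|_2^2/(nm)$. Also $E^*|v(S)|\le\|v\|_1/n$. This gives the first inequality.

For the second, put $A=E^*|h(S)|$ and let $f$ be $h$ minus a median of its entries. Draw $2m$ distinct indices $i_1,\dots,i_m,j_1,\dots,j_m$ uniformly, and put $d_l=f_{i_l}-f_{j_l}$. Exchanging $i_l$ and $j_l$ preserves their law, so Khintchine's inequality gives
$$E\|d\|_2\le\sqrt2\,E\Big|\sum_ld_l\Big|\le2\sqrt2\,mA.$$
Given $i_1,\dots,i_m$, we have $f_{i_l}f_{j_l}\le0$ with probability at least $(n/2-m)/(n-m)\ge1/3$. Hence $E[|d_l|\mid i_1,\dots,i_m]\ge|f_{i_l}|/3$. By Jensen's inequality, $Y=(\sum_{i\in S}f_i^2)^{1/2}$ satisfies

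$$E^*Y\le6\sqrt2\,mA\le9mA. \tag{11}$$

If $A=0$, then $f=0$ and so $h=0$. Otherwise put $t=18mA$, so that $P^*[Y\le t]\ge1/2$. Maclaurin's inequality states that $E^*\prod_{i\in S}y_i\le\bar y^{\,m}$ for nonnegative $y_i$. Taking $y_i=\exp(-f_i^2/t^2)$ gives
$$\frac1{2e}\le E^*e^{-Y^2/t^2}\le\exp\Big(-(1-e^{-1})\frac mn\sum_i\min(1,f_i^2/t^2)\Big).$$
Therefore

$$\frac mn\sum_i\min(1,f_i^2/t^2)\le3. \tag{12}$$

Let $L=\{i:|f_i|>t\}$ and $v=f\,\mathbb I_L$. By (12), $E^*[|S\cap L|\mid i\in S]\le4$ for $i\in L$. Since $Y\ge\sum_{i\in S\cap L}|f_i|/\sqrt{|S\cap L|}$, Jensen's inequality gives $E^*Y\ge m\|v\|_1/(2n)$. By (11), $\|v\|_1/n\le18A$.

Let $u$ be $f-v$ minus its mean. By (12), $\|u\|_2/\sqrt{nm}\le\sqrt3\,t/m\le32A$. Finally, $h-u-v=c\mathbf 1$ with $|c|=|\bar h-\bar v|\le19A$, because $|\bar h|\le A$. Adding the three bounds proves statement 1.

For statement 2, take a minimizing decomposition in (10). By the Cauchy–Schwarz inequality,
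$$E^*[|h(S)|\mathbb I_{\mathcal F}]\le\eta^2|c|+\eta\frac{\|u\|_2}{\sqrt{nm}}+\frac\eta n\sum_{j\notin G}|v_j|+\frac1n\sum_{j\in G}|v_j|.$$
On $G$ we have $v_j=-c-u_j$. The last term is thus at most $|c||G|/n+\sqrt{|G|}\,\|u\|_2/n$, which is at most $\eta^2|c|+\eta\|u\|_2/\sqrt{nm}$. ■

**Lemma 13** *Let $w$ be a fixed function of $S$ with values in $\{-1,1\}$. If $N\ge Cn(\log n+x)$ for a large enough universal $C$, then, with probability at least $1-e^{-x}$,*
$$\Gamma:=\sup_{\|h\|\le1}\Big|\frac1N\sum_{s=1}^Nw(S_s)|h(S_s)|-E^*\big[w(S)|h(S)|\big]\Big|\le\frac1{280}.$$

**Proof of Lemma 13.** Let $g=(Nm)^{-1}\sum_s\chi_s\mathbb I_{S_s}\in\mathbb R^n$, with independent random signs $\chi_s$. Symmetrization, contraction and (10) give
$$E\Gamma\le4E\sup_{\|h\|\le1}|\langle g,h\rangle|\le4E\Big[\Big|\sum_ig_i\Big|+\sqrt{nm}\,\|g\|_2+n\|g\|_\infty\Big].$$
The first two terms in brackets have expectations at most $N^{-1/2}$ and $\sqrt{n/N}$. Each $ng_i$ is a sum of independent centered terms bounded by $n/N$, with total variance $n/(Nm)$. By Bernstein's inequality, $E\Gamma$ is at most a universal constant times $\sqrt{n\log n/N}+n\log n/N$.

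If $\|h\|\le1$, then $|h(S)|\le n$, and so $E^*h(S)^2\le nE^*|h(S)|\le n$. Bousquet's inequality with $B=2n$ and $V=n$ completes the proof. ■

**Proof of Theorem 4.** Set $\eta=1/560$ and $\delta=\eta^4/16$.

*Step 1: exceptional observations.* Let $\mathcal B$ be the family of subsets in (3), and define
$$G=\{j:P^*[\mathcal B\mid j\in S]>\eta/2\},\qquad\mu=m|G|/n.$$
Since $E^*|S\cap G|^2\le\mu+\mu^2$, we have
$$\eta\mu/2\le E^*\big[|S\cap G|\,\mathbb I_{\mathcal B}\big]\le\sqrt{\delta(\mu+\mu^2)}.$$
It follows that $\mu\le\delta/(\eta^2/4-\delta)\le\eta^2/2$. In particular, $|G|\le K/2$.

Let $\mathcal F=\mathcal B\cup\{S:S\cap G\ne\emptyset\}$. Then $P^*[\mathcal F]\le\delta+\mu\le\eta^2$. For $j\notin G$, we have $P^*[\mathcal F\mid j\in S]\le\eta/2+\mu\le\eta$. Neither $G$ nor $\mathcal F$ depends on the draws $S_1,\dots,S_N$.

*Step 2: the regression.* Let $\xi^\circ$ equal $\hat\xi$ on $G$ and $\xi$ elsewhere. Then $h=\hat\xi-\xi^\circ$ vanishes on $G$. The difference
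$$|T(Z_S)-\hat\xi(S)|-|T(Z_S)-\xi^\circ(S)|$$
is always at least $-|h(S)|$. For $S\notin\mathcal F$ it is at least $|h(S)|-2r$, because then $\xi^\circ(S)=\xi(S)$ and $S\notin\mathcal B$.

Put $w=1-2\,\mathbb I_{\mathcal F}$. Since $\hat\xi$ minimizes (2), we obtain $N^{-1}\sum_sw(S_s)|h(S_s)|\le2r$. On the other hand, Lemma 12 gives
$$E^*[w(S)|h(S)|]\ge(1/70-4\eta)\|h\|=\|h\|/140.$$
In the complete version $\Gamma=0$, and otherwise we work on the event of Lemma 13. In both cases,

$$\rho:=\|h\|\le560\,r. \tag{13}$$

*Step 3: Winsorization.* Take a minimizing decomposition $h=c\mathbf 1+u+v$. Put
$$y=\xi-\theta\mathbf 1,\qquad z=\hat\xi-(\theta+c)\mathbf 1,\qquad\tilde z=\tilde\xi-(\theta+c)\mathbf 1.$$
Then $z_i=y_i+u_i+v_i$ for $i\notin G$. Recall that $n/m\le K\le2n/m$.

Let $H=\max_i|\tilde z_i|$. At least $K+1$ indices satisfy $|z_i|\ge H$, and at least $\lceil K/2\rceil$ of them lie outside $G$. Summing over $\lceil K/2\rceil$ such indices gives $KH/2\le n\Omega_1+\sqrt K\|u\|_2+\|v\|_1$. Hence

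$$KH/n\le2\Omega_1+3\rho. \tag{14}$$

Let $A=G\cup\{i:\tilde z_i\ne z_i\}$, so that $|A|\le3K$. Using $\sum_iu_i=0$, we get
$$n(\hat\theta_n-\bar\xi)=nc+\sum_{i\in A}(\tilde z_i-y_i-u_i)+\sum_{i\notin A}v_i.$$
By (14),
$$|\hat\theta_n-\bar\xi|\le|c|+\frac{3KH}n+3\Omega_1+\frac{\sqrt{3K}\,\|u\|_2}n+\frac{\|v\|_1}n\le9\Omega_1+12\rho.$$

Next, enlarge $A$ by the at most $K$ indices with $|v_i|>\|v\|_1/K$. The enlarged set has at most $4K$ elements, and the sum of $v_i^2$ over its complement is at most $\|v\|_1^2/K$. Therefore
$$\frac{\|\tilde\xi-\xi\|_2}{\sqrt n}\le|c|+\frac{\|u\|_2}{\sqrt n}+\frac{\|v\|_1}{\sqrt{nK}}+2H\sqrt{\frac Kn}+2\Omega_2.$$
The first three terms add up to at most $\sqrt m\,\rho$. By (14) and $\Omega_1\le\sqrt{K/n}\,\Omega_2$, the fourth is at most $4\Omega_2+6\sqrt m\,\rho$. Together with (13), this proves (4). ■

**Proof of Corollary 5.** Let $r$ be a common bound on $|T(Z_S)|$ over all $S$ and all $Z$ that replace fewer than $mb$ observations in $S$. By Hoeffding's inequality, a fraction at most $\exp(-2m(b-k/n)^2)\le\delta$ of the subsets contain $mb$ or more outliers. Apply Theorem 4 with $\xi=0$ and $\theta=0$. ■

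**Proof of Theorem 6.** Let $t=\delta/(4m)$ and $\lambda=\psi^\downarrow(t)$. Then $P[|\psi|>\lambda]\le t$. Since $t\lambda\le\omega(t)$, we also have $\lambda/m\le4\omega(1/m)/\delta$. Put $\psi^\circ=\psi\,\mathbb I\{|\psi|\le\lambda\}$ and $\xi_i=\theta+\psi^\circ(X_i)$.

Consider the fraction of subsets $S$ for which the remainder of $X_S$ exceeds $r$ in absolute value, or $|\psi(X_i)|>\lambda$ for some $i\in S$. It is a U-statistic with mean at most $\delta/2$. It exceeds $3\delta/4$ with probability at most $\exp(-n\delta^2/(16m))\le e^{-x}$. The fraction of subsets containing an outlier is at most $km/n\le\delta/4$. Thus (3) holds with probability at least $1-e^{-x}$.

We apply Theorem 4 conditionally on $(X,Z)$, with $\Omega_1\le2\lambda/m$. Moreover, $|E\psi^\circ|\le\omega(t)$, so Bernstein's inequality gives
$$|\bar\xi-\theta|\le\sigma\sqrt{2x/n}+2\lambda x/(3n)+\omega(t)$$
with probability at least $1-2e^{-x}$. Since $x/n\le1/m$, these bounds yield (5). ■

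**Proof of Theorem 7.** Because $\sigma>0$, (A3) implies $m\to\infty$. Put $\xi_i=\theta+\psi(X_i)$ and fix $\zeta>0$. Choose $M$ such that $P[|R_m|>Mr_m]\le\zeta\delta/2$ for all large $m$.

By Markov's inequality, with probability at least $1-\zeta$, at most a fraction $\delta/2$ of the uncontaminated subsamples have a remainder larger than $Mr_m$ in absolute value. By (A2), condition (3) then holds with $r=Mr_m$. We apply Theorem 4 with $x=\log n$.

Let $A$ be a set of size $K$ attaining the maximum in $\Omega_1$. By concavity,
$$E\Omega_1\le\frac1n\sum_i\omega(P[i\in A])\le\omega(K/n)\le2\omega(1/m).$$
The same argument applied to $\psi^2$ gives $E\Omega_2^2\le\int_0^{2/m}\psi^\downarrow(s)^2ds\to0$. By (4) and (A3),
$$\hat\theta_n-\bar\xi=o_P(n^{-1/2}),\qquad n^{-1/2}\|\tilde\xi-\xi\|_2=o_P(1).$$

Now $T_n(X)-\bar\xi=O_P(r_n)$ and $r_n\le r_m$. Also, $\hat\sigma_n$ differs from the empirical standard deviation of $\xi$ by at most $n^{-1/2}\|\tilde\xi-\xi\|_2$. This proves (6), and the central limit theorem gives the coverage.

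Under the additional conditions, all these bounds are uniform. The law of large numbers for $\psi^2$ and Lindeberg's condition are then uniform as well. ■

**Proof of Theorem 9.** For a finite family $y=(y_i)$, let $\Lambda(y)$ be the largest sum of at most $k$ of the numbers $|y_i|$. We first show that, if $y'$ differs from $y$ on a set $O$ of at most $k$ indices, then

$$\Big|{\sum_i}'y_i'-\sum_iy_i\Big|\le3\Lambda(y). \tag{15}$$

This is clear if there are at most $k$ terms. Otherwise, let $A$ be the set of the $k$ deleted indices. Then $|O\setminus A|\le|A\setminus O|$, and every retained term is no larger in absolute value than any deleted term. Hence
$$\sum_{i\in O\setminus A}|y_i'|\le\sum_{i\in A\setminus O}|y_i|\le\Lambda(y).$$
The difference in (15) equals $\sum_{O\setminus A}y_i'-\sum_{O\cup A}y_i$, and the claim follows.

By telescoping,
$$nT_n(X)=n\nu+\sum_t(T_1(X_t)-\nu)+\sum_j\sum_{I\in\mathcal I_j}D_I(X).$$
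The intervals in $\mathcal I_j$ are disjoint, so contamination changes at most $k$ terms at each level. Put $\Lambda_j=\Lambda((D_I(X))_{I\in\mathcal I_j})$ and $\Lambda_*=\Lambda((T_1(X_t)-\theta)_t)$.

Since $\nu$ is a median, at least $n/2-k\ge k$ unchanged observations satisfy $|T_1(X_t)-\theta|\ge|\nu-\theta|$. Thus $k|\nu-\theta|\le\Lambda_*$. Applying (15) at each level gives
$$|\check\theta_n-T_n(X)|\le W:=\frac1n\Big(6\Lambda_*+3\sum_j\Lambda_j\Big).$$

Write $\varepsilon=k/n$. Hölder's inequality and (A4) give $\|\Lambda_*\|_p/n\le2M\varepsilon^{1-1/p}$. The terms involving $\theta$ and $\psi_t$ cancel in $D_I(X)$, so $\|D_I(X)\|_p\le3M|I|^{1-a}$.

If $\mathcal I_j$ is nonempty, then $s_j:=2^j/n<1$. In that case $\mathcal I_j$ has at most $2^j$ members, each of length at most $2/s_j$. By Hölder's inequality again,
$$\frac{\|\Lambda_j\|_p}n\le\frac{\min(k,2^j)^{1-1/p}\,2^{j/p}}n\,3M\Big(\frac2{s_j}\Big)^{1-a}\le6M\min\Big(\frac\varepsilon{s_j},1\Big)^{1-1/p}s_j^{\,a}.$$

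The levels with $s_j\le\varepsilon$ contribute $O(M\varepsilon^a)$. The remaining levels contribute at most $6M\varepsilon^{1-1/p}\sum_{\varepsilon<s_j<1}s_j^{\,a-1+1/p}$. This geometric sum is $O(M\varepsilon^\gamma)$ if $a\ne1-1/p$, and $O(M\varepsilon^\gamma\log(1/\varepsilon))$ otherwise. ■

**Proof of Corollary 10.** Let $J$ be the limit distribution function. Let $L_n$ be the empirical distribution function of $\sqrt\ell\,(T(X_I)-T_n(X))$ over the intervals of length $\ell$. Under stationarity, strong mixing, $\ell\to\infty$ and $\ell/n\to0$, it converges uniformly in probability to the continuous limit $J$ (Politis, Romano and Wolf, 1999, Theorem 3.2.1).

Contamination affects at most $k\ell$ of these intervals. The distribution function defining $c_n$ therefore differs from $L_n(\,\cdot+\sqrt\ell\,(\check\theta_n-T_n(X)))$ by at most $k\ell/(n-\ell+1)\to0$. By Theorem 9, it also converges uniformly in probability to $J$, and $\sqrt n(\check\theta_n-\theta)$ converges in law to $J$. The coverage statement follows. ■

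**Proof of Theorem 11.** Observations are pairs $(U,V)$, and $T_m=\bar U_m+\max_{i\le m}V_i$. Then (1) holds with
$$\theta=EU+\operatorname{ess\,sup}V,\qquad\psi=U-EU,\qquad R_m=\max_{i\le m}V_i-\operatorname{ess\,sup}V.$$
Under $P_0$, let $V=0$ and $U=U_0$, where $U_0=\pm1/2$ with equal probabilities. Thus $\theta=0$ under $P_0$. Put $t=(k+1)/(4n)$, and let $B$ be an independent Bernoulli variable with mean $t$. We use three alternatives.

- Under $P_1$, $(U,V)=(U_0,c_1t^aB)$. Then $\theta=c_1t^a$ and $\|R_m\|_q\le c_1t^ae^{-tm/q}$. This is at most $m^{-a}$ for all $m$ if $c_1=1/\sup_{s>0}s^ae^{-s/q}$.
- Under $P_2$, $(U,V)=(U_0+t^{-1/p}B/4,\,0)$. Then $\theta=t^{1-1/p}/4$, $R_m=0$ and $\|\psi\|_p\le1$.
- Under $P_3$, $V=0$ and $U=\pm1/2$ with probabilities $(1\pm1/(4\sqrt n))/2$. Then $\theta=1/(8\sqrt n)$ and $R_m=0$.

All four distributions belong to $\mathcal P(T)$.

Under $P_1$ or $P_2$, consider the contamination that resets every observation with $B=1$ to $(U_0,0)$, provided that there are at most $k$ of them. By Markov's inequality, this proviso fails with probability at most $1/4$. The law of $Z$ is thus within total variation distance $1/4$ of $P_0^n$. The same is true under $P_3$ without contamination, by Pinsker's inequality.

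For a suitable $c$, one of the three alternatives has $\theta\ge\Delta_n$. The probabilities of an error of at least $\Delta_n/2$ under this alternative and under $P_0$ add up to at least $3/4$. This proves statement 1.

Under $P_0$, a valid interval contains $0$ with probability at least $1-\alpha$. It contains the alternative value with probability at least $3/4-\alpha$. This proves statement 2. ■
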